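# Exact Solvability of TSP on Random Power Law Graphs with Exponent Above Two

Claude

*Autonomous unpublished manuscript*

**Abstract.** We show that Graphic TSP and $(1,2)$-TSP can be solved *exactly* in polynomial time, with high probability, on random power law graphs of any fixed exponent $\beta>2$. For Graphic TSP, an optimum tour is found for every connected component, including the giant one. The algorithms are deterministic, and they either return optimum tours or report failure. For Graphic TSP the main step is structural: the optimum solution of a matching relaxation consists of one large component, a few short cycles and isolated vertices. This holds for all supercritical configuration models with a limiting degree distribution of finite mean that gives positive mass to degree $1$ and to some degree at least $4$. It also yields an exact algorithm for Graphic TSP on the giant component of $G(n,a/n)$ for every fixed $a>1$.

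## 1 Introduction

The *Traveling Salesman Problem* (TSP) asks for a cheapest round trip through a finite set of cities. An unweighted graph defines two standard instances. In the *Graphic TSP* the graph is connected and distances are lengths of shortest paths. In the *$(1,2)$-TSP* adjacent vertices have distance $1$ and all other pairs have distance $2$. The first problem is approximable within $89/64$ [GST26] and is APX-hard even on cubic graphs [KS15]. The second is approximable within $8/7$ [BK06].

Gast, Hauptmann and Karpinski [GHK15] asked how much easier these problems become on *power law graphs* (PLGs), in which the fraction of vertices of degree $i$ decays like $i^{-\beta}$. They gave improved constant ratios for both problems in certain ranges of $\beta$, and better constants for $(1,2)$-TSP on the random PLGs of Aiello, Chung and Lu [ACL01]. They also showed that $(1,2)$-TSP remains APX-hard on worst-case PLGs. Their work leaves open whether any loss is necessary on random PLGs.

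The closest exact results concern Hamiltonian completion, which is equivalent to $(1,2)$-TSP, in $G(n,a/n)$. Gamarnik and Sviridenko [GS05] treated $a<1$, and Alon and Anastos [AA23] gave an exact algorithm for $a\ge 20$. In a different model, asymmetric TSP with independent uniform costs was recently solved in polynomial expected time [Exa26]. We know of no earlier exact polynomial-time algorithm for Graphic TSP on the giant component of a random PLG or of $G(n,a/n)$.

**Our Results.** For every fixed $\beta>2$, we solve both problems exactly on random PLGs, in polynomial time and with probability tending to one (Theorems 10 and 11). This includes the range $2<\beta\le3$, where the degrees have infinite variance. Random PLGs are disconnected, so for Graphic TSP we solve each component. These are average-case results, and they do not improve the worst-case ratios of [GHK15].

The Graphic TSP is the main case. Our proof covers a general class of supercritical degree sequences, given by conditions (A) and (B) in Section 3, and hence $G(n,a/n)$ for every fixed $a>1$. Under these conditions it also shows that one weighted matching computation gives the optimum tour length of the giant component, up to an additive error that is bounded in probability.

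**Organization of the Paper.** Section 2 outlines the argument, and Section 3 fixes the model. Section 4 treats Graphic TSP, and Section 5 treats $(1,2)$-TSP. Section 6 discusses the exponents $1<\beta\le2$ and other open cases.

## 2 The Method

A Graphic TSP tour is determined by a subgraph with even degrees, and it pays two extra steps for each additional component of that subgraph. Charging only for isolated vertices gives a matching problem. Charging also for short cycles requires a small enumeration. The resulting relaxation is exact if its optimum has only one uncharged component.

Solving a relaxation and patching its components goes back to Karp [Kar79]; see also Frieze [Fri04]. Our difficulty is that the optimum has no explicit description, while exactness requires its precise component structure.

We use switchings (see [Wor99]) under which *the new optimum is known*. Suppose two edges of the optimum are close in the graph. If we replace them by long paths that join the same four ends in another way, the modified solution is again optimal. Indeed, dropping a long path costs more than repairing the parity between nearby vertices.

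One such switching shows that the optimum has only $O(n)$ two-edge cuts in expectation. A second one merges two neighbouring components across a two-edge cut and gains a factor of order $n$ in probability. Together they show that distinct components come close to each other in only $O(1)$ places. This leaves room for just one large component.

## 3 Preliminaries

Let $V$ be a set of $n$ vertices with prescribed degrees $d(v)$ of even sum $M$. Vertex $v$ has $d(v)$ numbered *stubs*. The *configuration model* $G$ pairs all stubs uniformly at random, and each pair is an edge. This multigraph is the input of our algorithms.

The *volume* of $U\subseteq V$ is $\operatorname{vol}(U)=\sum_{v\in U}d(v)$. A *leaf* is a vertex with $d(v)=1$, and $n_i$ is the number of vertices of degree $i$. Two parallel edges form a cycle, but a loop does not count as one. We write *whp* for "with probability tending to one".

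**Definition 3.1** ([ACL01]). The random PLG $P(\alpha,\beta)$ is the configuration model with $n_i=\lfloor e^\alpha/i^\beta\rfloor$ for $1\le i\le\Delta=\lfloor e^{\alpha/\beta}\rfloor$. We add one leaf if the degree sum is odd. The exponent $\beta$ is fixed and $\alpha\to\infty$.

We use two conditions on the degrees.

* **(A)** There is a probability distribution $(p_i)$ with $p_1>0$ such that $n_i/n\to p_i$ for all $i$ and $M/n\to\mu=\sum_i ip_i<\infty$.
* **(B)** $\sum_i i(i-2)p_i\in(0,\infty]$, and $p_{d_*}>0$ for some $d_*\ge4$.

Random PLGs satisfy (A) for $\beta>2$, with $p_i=i^{-\beta}/\zeta(\beta)$. They satisfy (B) for $2<\beta<\beta_0$, where $\beta_0=3.4787\ldots$ solves $\zeta(\beta-2)=2\zeta(\beta-1)$.

Put $g(s)=\sum_i ip_is^{i-1}/\mu$ and $\rho=g(0)=p_1/\mu$. Let $q$ be the smallest fixed point of $g$ in $[0,1]$. Under (B) we have $\rho<q<1$ and $g'(q)<1$. Let $\mathcal T$ be the Galton–Watson tree whose root has offspring law $(p_i)$ and whose other vertices have offspring generating function $g$. The following facts hold under (A).

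* **(F1)** If a property of rooted graphs depends only on a ball of fixed radius, then the fraction of vertices of $G$ having it converges in probability to its probability in $\mathcal T$ [BR15, Theorem 11].
* **(F2)** Suppose $p_i>0$ for some $i\ge3$. For each $\varepsilon>0$, the probability that $G$ has two components with at least $\varepsilon n$ vertices each is $e^{-\Omega(n)}$ [BR15, Theorem 2].
* **(F3)** For each $\varepsilon>0$ there is $\varepsilon'>0$ such that, for large $n$, any $\varepsilon'n$ vertices have volume at most $\varepsilon n$. This is the uniform integrability implied by (A).
* **(F4)** For fixed $L$, the expected number of cycles of volume at most $L$ is $O(1)$. Whp no connected subgraph of volume at most $L$ has more edges than vertices. Indeed, each shape with $k$ vertices and $m$ edges contributes $O(n^{k-m})$.

A connected set of volume $L$ that contains a given vertex can be described by $L$ bits. They record, in search order, which stubs belong to a spanning tree. So there are at most $2^L$ such sets.

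The *layout* $H$ of $G$ is obtained by deleting the leaves. We regard it as a partial pairing of the remaining stubs, and call the unpaired ones *free*. Write $|H|$ for its number of edges and $\Pr(H)$ for its probability.

Exactly $\lambda(H)=2n_1-M+2|H|$ leaves are paired with leaves. A layout with $\lambda\ge0$ therefore comes from $n_1!/(2^{\lambda/2}(\lambda/2)!)$ pairings. Consequently, if $\lambda(H)>0$ and $H'$ is any layout with $|H'|=|H|+t$, $t\ge0$, then

$$n^{-t}\le \frac{\Pr(H')}{\Pr(H)}\le\lambda(H)^{-t}.\tag{1}$$

## 4 Graphic TSP on Random Power Law Graphs

### 4.1 The Relaxation

An edge set $F$ is *even* if all its degrees are even. Let $\operatorname{comp}(F)$ count its components, including isolated vertices. The optimum tour length of a connected graph is

$$\min_{F\text{ even}}\ |F|+2\operatorname{comp}(F)-2.\tag{2}$$

To see this, take a closed spanning walk. The edges it uses an odd number of times form an even set $F$, and at least $\operatorname{comp}(F)-1$ further edges are used at least twice. Conversely, any even set can be made connected by that many doubled edges. Versions of (2) appear in [DKM17, GST26].

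Fix an integer $K\ge0$. A component is *small* if it is a single vertex or has volume at most $K$, and *large* otherwise. For any edge set $F$, even or not, put

$$\operatorname{cost}_K(F)=|F|+2\cdot\#\{\text{small components of }(V,F)\}.$$

Adding or removing one edge increases this cost by at most $3$.

Fix a linear order of all pairs of stubs that compares their end vertices first. Among two edge sets of equal cost, prefer the one that omits the first edge of their symmetric difference. Let $F_K$ be the best even set. It contains no loop and no edge at a leaf, so it is a function $F_K(H)$ of the layout. The numbering of the stubs affects only the choice among parallel edges.

A cycle is *small* if its volume is at most $K$. Let $W=W_K$ be the set of vertices on small cycles. Every connected even subgraph with at least two vertices and volume at most $K$ lies inside $W$.

**Lemma 1.** *If $K\le\log_2n$, then $W$ can be computed in polynomial time. If also $\operatorname{vol}(W)\le\log_2n$, then so can $F_K$. If, in addition, no component of $G$ contains two large components of $F_K$, then so can optimum tours of all components of $G$.*

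*Proof.* To find $W$, enumerate the connected sets of volume at most $K$ and their edge subsets.

To find $F_K$, try each of the at most $n$ choices for its edges incident with $W$. A choice determines the small components with more than one vertex. It remains to minimize $\operatorname{cost}_0$ subject to this choice.

Discard the loops and create one node per remaining stub. Join the two stubs of the $i$-th edge of $G$ with weight $-1-2^{-i}$; matching them means omitting that edge. Join all stubs of a vertex $v$ to each other and to two new nodes $v',v''$, with weight $0$. Join $v'$ to $v''$ with weight $2$.

Perfect matchings encode exactly the even sets, and $v'v''$ is forced exactly when $v$ is isolated. The terms $2^{-i}$ implement the tie-breaking. An edge is prescribed by deleting the connection between its stubs, and forbidden by deleting both stubs. A minimum weight perfect matching [Edm65] therefore solves the remaining problem.

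Finally, consider one component of $G$. The restriction of $F_K$ minimizes $\operatorname{cost}_K$ there and has at most one large component. In (2) it is thus at least as good as every even set that has a large component. The loopless even sets without a large component lie inside $W$, and we try them all. ∎

From now on $K$ is fixed and $F=F_K(H)$. A vertex is *covered* if it meets an edge of $F$.

### 4.2 Rewiring an Optimum Solution

In Sections 4.2–4.5 we assume (A) and (B). A vertex is *spare* if it has degree $d_*$ and is isolated in $H$.

Given a *range* $r\ge2$, put $\ell=3r+15$. A *spider* consists of a centre and two or four *legs*. Each leg is a path with $\ell$ inner vertices that leads from the centre to a prescribed stub, its *foot*. The centre and the inner vertices are spare. The $i$-th leg uses stub $i$ of the centre, and it enters and leaves each inner vertex by stubs $1$ and $2$. Not counting the vertices at its feet, a spider with $k$ legs has $k-1$ more edges than vertices.

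A *rewiring* deletes some edges of $H$ and adds spiders, giving a layout $H'$. The spiders use disjoint sets of spare vertices, and their feet are distinct stubs that are free after the deletion. They are grouped into *gadgets* $J_1,\dots,J_m$. The deleted edges of $F$ are partitioned into sets $E_1,\dots,E_m$, and we say that $J_i$ *replaces* $E_i$. Put

$$J=\bigcup_iJ_i,\qquad E_0=\bigcup_iE_i,\qquad F'=(F\setminus E_0)\cup J.$$

The rewiring is *admissible* if the following hold.

1. Each $J_i$ has at most four feet, which include all stubs of $E_i$. The sets $J_i$ and $E_i$ have the same vertices of odd degree.
2. The set $E_i$ and the vertices carrying the feet of $J_i$ lie in a connected subgraph $Q_i$ of $H$ with at most $r+3$ edges.
3. Every foot is at an end of an edge of $E_0$, and every edge of $E_0$ has an end outside $W$.
4. Every spider lies in a large component of $F'$.

**Lemma 2.** *For an admissible rewiring, $F_K(H')=F'$.*

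*Proof.* Let $X$ be the set of ends of $E_0$, and let $a(\cdot)$ count the small components that meet $X$. If $\sigma$ spare vertices are used, put $\kappa=|J|-|E_0|-2\sigma$.

Let $Y$ be a set of edges common to $H$ and $H'$. The components avoiding $X$ are the same in $Y\cup J$ and $Y\cup E_0$, except for $\sigma$ isolated vertices in the latter. Hence

$$\operatorname{cost}_K(Y\cup J)=\operatorname{cost}_K(Y\cup E_0)+\kappa+2a(Y\cup J)-2a(Y\cup E_0).\tag{3}$$

The set $F'$ is even by condition 1. Conditions 3 and 4 give $a(F)=a(F')=0$, so $\operatorname{cost}_K(F')=\operatorname{cost}_K(F)+\kappa$.

Let $F''$ be any even set of $H'$. Put $Y=F''\setminus J$ and $F^*=Y\cup E_0$, and let $t$ be the number of gadgets not contained in $F''$. Each leg is contained in $F''$ or edge-disjoint from it. Adding a missing leg adds $\ell+1$ edges and removes at least $\ell$ small components. Thus

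$$\operatorname{cost}_K(Y\cup J)\le\operatorname{cost}_K(F'')-(\ell-1)t.$$

Let $T_i$ be the set of odd vertices of $E_i\cup(J_i\cap F'')$. It consists of an even number, at most four, of vertices of $Q_i$, and it is empty if $J_i\subseteq F''$. The odd vertices of $F^*$ form the symmetric difference of the $T_i$.

Changing at most $r+3$ edges in each of $t$ subgraphs $Q_i$ therefore makes $F^*$ even. This gives

$$\operatorname{cost}_K(F^*)\ge\operatorname{cost}_K(F)-3(r+3)t.$$

A small component of $F^*$ that meets $X$ has at least two vertices and is not contained in $W$. It is therefore not even, and contains two odd vertices. Hence $a(F^*)\le2t$. Substituting in (3),

$$\operatorname{cost}_K(F'')\ge\operatorname{cost}_K(F')+\bigl(\ell-1-3(r+3)-4\bigr)t=\operatorname{cost}_K(F')+t.$$

So $F'$ has minimum cost. If $F''$ has the same cost, then $t=0$ and $F^*$ is an even set with the same cost as $F$. In that case $F''\setminus F'=F^*\setminus F$ and $F'\setminus F''=F\setminus F^*$, so the tie is broken in favour of $F'$. ∎

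### 4.3 Typical Layouts

An *$r$-path* is a path in $H$ with at most $r$ edges, possibly none, whose vertices all have $d(v)\le r$. The vertices reachable from a given vertex by $r$-paths have volume at most $\Lambda_r=r^{r+2}$. A vertex of $H$ is *$r$-near* if an $r$-path leads from it to a covered vertex. The next proof adapts the counting argument of Burton and Keane [BuK89].

**Lemma 3.** *For every $\varepsilon>0$ there is $r\ge2$, independent of $K$, with the following property. Whp the vertices of $H$ that are not $r$-near and lie in components of $G$ with more than $r$ vertices have volume at most $\varepsilon n$.*

*Proof.* Adding to $F$ a cycle of $k\ge3$ uncovered vertices would change its cost by at most $k+2-2k<0$. So the uncovered vertices induce a forest, if loops and multiplicities are ignored.

Call a vertex of this forest an *$m$-fork* if three otherwise disjoint paths of length $m$ in the forest start there. Repeatedly delete all vertices of degree at most one from the forest. At the start of each of the first $m$ rounds, every $m$-fork still has degree at least three. Each of these rounds therefore deletes at least as many vertices as there are $m$-forks. Hence there are at most $n/m$ of them.

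If $\mathcal T$ is infinite, then almost surely some vertex starts three otherwise disjoint infinite paths. This is because the vertices with infinitely many descendants form a supercritical branching process without deaths.

Given $\varepsilon'>0$, choose $k\ge2$ so that, with probability at least $1-\varepsilon'$, either $\mathcal T$ is finite or the root reaches such a vertex by a path with length and degrees at most $k$. Choose $m\ge k^{k+1}/\varepsilon'$, and then $r\ge k+m$ sufficiently large. By (F1), whp all but $3\varepsilon'n$ vertices $v$ of $G$ satisfy one of the following:

* the component of $v$ has at most $r$ vertices;
* a path with length and degrees at most $k$ leads from $v$ to the start of three otherwise disjoint paths of length $m$ with degrees at most $r$.

In the second case, if $v$ is a vertex of $H$ that is not $r$-near, then all these paths are uncovered. So $v$ reaches an $m$-fork by the first path, which is possible for at most $k^{k+1}n/m\le\varepsilon'n$ vertices. Now apply (F3). ∎

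We next fix some constants. Since $g'(q)<1$, we can choose $y>q$, $z>1$, $\xi>0$ and $b<1$ with

$$z^2(y+\xi)<1,\qquad z^4g'\bigl(z^2(y+\xi)\bigr)<b.\tag{4}$$

Put $\eta=(1-b)\xi$, and choose $\varepsilon_0>0$ with $\eta^{-3\varepsilon_0}\le z^{1/2}$. Choose $0<\varepsilon<p_1\rho/4$ so small that

$$w=\frac{p_1(q-\rho)+2\varepsilon}{p_1\rho-2\varepsilon}\quad\text{satisfies}\quad\rho(1+w)<y.$$

Let $R$ be given by Lemma 3 for $\varepsilon/4$. Put $\Lambda=\Lambda_R$ and $\gamma=p_{d_*}\rho^{d_*}/2$.

**Definition 4.1.** A layout is *typical* if

* **(T1)** $\lambda(H)\ge(p_1\rho-\varepsilon)n$;
* **(T2)** at most $(p_1(q-\rho)+\varepsilon)n$ free stubs are at vertices that are not $R$-near;
* **(T3)** there are at least $\gamma n$ spare vertices;
* **(T4)** $\operatorname{vol}(W)\le\log\log n$.

Whp all four conditions hold, each with a margin that tends to infinity. For (T1) and (T3) use (F1), and for (T4) use (F4). For (T2), the free stubs in components with at most $R$ vertices correspond to the leaves of these components whose neighbour is not a leaf. By (F1) there are whp at most $(p_1(q-\rho)+\varepsilon/4)n$ of them. Lemma 3 bounds the others.

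We write $\mathbb E^*[X]=\mathbb E[X\cdot\mathbf 1_{H\text{ typical}}]$. The positive constants $C,c,\delta$ below may change between statements. They depend only on $(p_i)$, and in particular **not on $K$**. We always take $n$ sufficiently large.

### 4.4 Counting Segments

A *segment* is a nonempty set $U$ of covered vertices such that $F[U]$ is connected and at most two edges of $F$ leave $U$. From here on, a *component of $F$* means one with at least two vertices. Each of these is a segment.

For a connected set $U$, let $\operatorname{rk}(U)=|E(H[U])|-|U|+1$. We measure sets by volume throughout, which is what allows us to handle infinite variance.

**Lemma 4.** *For each $\theta>0$ there are $C_\theta,\delta_\theta>0$ such that, for $L\le\delta_\theta n$, the expected number of connected sets of volume $L$ with $\operatorname{rk}(U)\ge\theta L$ is at most $C_\theta e^{-L}$.*

*Proof.* A root and $L$ bits determine a search that exposes only the edges of a spanning tree of $U$. Put $k=\lceil\theta L\rceil$ and assume $L\le M/4$. Given the tree, the probability of $k$ further edges inside $U$ is at most

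$$\frac{(L^2/2)^k}{k!}\Bigl(\frac2M\Bigr)^k\le\Bigl(\frac{eL}{\theta M}\Bigr)^k.$$

Multiplying by $n2^L$ gives $O_\theta(L)\,2^L(eL/(\theta M))^{k-1}$. This is at most $C_\theta e^{-L}$ if $\delta_\theta$ is small. ∎

A vertex outside a segment $U$ is *$U$-near* if an $R$-path in $H-U$ leads from it to a covered vertex. A *port* of $U$ is a stub at $U$ whose edge is not in $F$ and ends at a $U$-near vertex. Ports are the places where Lemma 2 can be applied. Call a segment of volume $L$ *poor* if $\operatorname{rk}(U)\le\varepsilon_0L$ and $U$ has at most $\varepsilon_0L$ ports.

**Lemma 5.** *For $L\le\delta n$,*

$$\mathbb E^*[\#\text{poor segments of volume }L]\le Cne^{-cL},$$
$$\mathbb E^*[\#\text{poor components of }F\text{ of volume }L]\le Ce^{-cL}.$$

*Proof.* Let $U$ be poor, and let $T$ be a rooted spanning tree of $F[U]$. Let $A$ consist of the ports, the stubs of the edges of $H[U]$ outside $T$, and the stubs at $U$ of the leaving edges of $F$. Then $|A|\le3\varepsilon_0L+2$. Let $B$ consist of the stubs at $U$ that are in neither $T$ nor $A$.

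No stub of $B$ is used by $F$, so every vertex of $U$ has at least two stubs outside $B$. We call $(U,T,A,B)$ a *pattern*.

*The probability of a pattern.* Fix a pattern and a typical $H$ in which it arises. Delete the edges at $B$ to obtain $H^\circ$. Since these edges are not in $F$, we have $F_K(H^\circ)=F$. Also $H^\circ-U=H-U$.

Let $Z$ be the set of free stubs of $H^\circ$ at vertices outside $U$ that are not $U$-near. By the preceding remarks, $Z$ is determined by $H^\circ$ and $U$. A vertex that is $R$-near but not $U$-near is reached from $U$ by an $R$-path. Therefore

$$|Z|\le(p_1(q-\rho)+\varepsilon)n+\Lambda L+L,\qquad\lambda(H^\circ)\ge(p_1\rho-\varepsilon)n-2L.$$

For small $\delta$ this gives $|Z|/\lambda(H^\circ)\le w$.

We recover $H$ from $H^\circ$ by pairing some stubs of $B$ with stubs of $Z$. By (1), the layouts $H$ that give a fixed $H^\circ$ have total probability at most $(1+w)^{|B|}\Pr(H^\circ)$. The sum of $\Pr(H^\circ)$ is at most the probability that $G$ contains $T$ and pairs all of $B$ with leaves. For small $\delta$, the pattern thus has probability at most

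$$(M-2L)^{-(|U|-1)}\Bigl(\frac{(1+w)n_1}{M-2L}\Bigr)^{|B|}\le z^LM^{-(|U|-1)}y^{|B|}.\tag{5}$$

*The sum over patterns.* Give each pattern, of any volume, the weight

$$z^{2\operatorname{vol}(U)}M^{-(|U|-1)}y^{|B|}\eta^{|A|}.$$

We claim that the total weight is at most $n$. Put $\Phi(s)=\sum_v\frac{d(v)}Mz^{2d(v)}s^{d(v)-1}$. By (A) and (4), $\Phi'\le b$ on $[0,y+\xi]$.

Let $\omega_i$ be the total weight of the possible branches of height at most $i$ below a given stub, allowing vertices to repeat, with $\omega_0=0$. A branch enters a vertex by one stub. Each other stub of that vertex is in $A$, is in $B$, or starts a further branch, and not all of them are in $B$. Hence

$$\omega_{i+1}\le\Phi(y+\eta+\omega_i)-\Phi(y).$$

Induction gives $\omega_i\le b\xi$, since $\eta+b\xi=\xi$. Summing over the root, the total weight is at most $\sum_v(z^2(y+\xi))^{d(v)}\le n$, as claimed.

The sum of (5) over the patterns of poor segments of volume $L$ is therefore at most

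$$nz^{-L}\eta^{-3\varepsilon_0L-2}\le\eta^{-2}nz^{-L/2}.$$

A component of $F$ also contains an edge outside $T$. Recording this edge in the pattern costs a factor $L^2$ and multiplies (5) by $1/(M-2L)$. This proves the second bound. ∎

For each port $s$, let $x(s)\in U$ be its vertex. Fix an $R$-path in $H-U$ that starts at the other end of its edge and stops at its first covered vertex $u(s)$. This path uses no edge of $F$. Any given vertex is $u(s)$ for at most $\Lambda$ ports.

A port is *clean* if $x(s),u(s)\notin W$. At most $2\Lambda\operatorname{vol}(W)$ ports of a segment are not clean.

**Lemma 6.** *Let $N_L$ be the number of segments of volume $L$. Then $\mathbb E^*[N_L]\le Cne^{-cL}$ for all $L\le\delta n$.*

*Proof.* Since $N_L\le n2^L$, we may assume that $L$ exceeds a large constant. We will choose a constant $\theta\le\varepsilon_0$ at the end. By Lemmas 4 and 5, it suffices to count segments with $\operatorname{rk}(U)<\theta L$ and more than $\varepsilon_0L$ ports.

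If fewer than half of the ports are clean, then (T4) gives $L=O(\log\log n)$. Moreover, $U$ then contains one of $O(\log\log n)$ vertices determined by $H$: a vertex of $W$, or a neighbour of a vertex reached from $W$ by an $R$-path. There are only $(\log n)^{O(1)}\le ne^{-L}$ such segments. So assume that $U$ has at least $\varepsilon_0L/2$ clean ports.

*Selecting ports.* For a clean port $s$, fix an edge $h(s)\in F$ at $u(s)$. Let $s^+$ be the stub that follows $s$ cyclically at $x(s)$. The port has

* *type 1* if $s^+$ belongs to an edge $f(s)\in F$,
* *type 2* if $s^+$ is free,
* *type 3* if $s^+$ belongs to an edge outside $F$.

Discard the at most $2\Lambda+2$ ports for which $h(s)$ or $f(s)$ has exactly one end in $U$. The edges *associated* with $s$ are $h(s)$ and the edges of $H$ at $s$ and $s^+$. Each edge is associated with at most $2\Lambda+4$ ports.

A greedy choice therefore gives a set $P$ of at least $\varepsilon_1L$ clean ports of one type with pairwise disjoint associated edges. Here $\varepsilon_1>0$ does not depend on $\theta$. The pairs $\{s,s^+\}$, $s\in P$, are then disjoint as well. We count the segments for each type separately, and put $\chi=1$ for type 3 and $\chi=0$ otherwise.

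*The rewiring.* Let $j=\lceil\theta L\rceil$ and choose $S\subseteq P$ with $|S|=j$. Delete all edges associated with $S$, and add spiders of range $R$ as follows.

For type 1, replace $f(s)$ and $h(s)$ by a spider with four legs. Its feet are, in order, $s^+$, the other stub of $f(s)$, the stub of $h(s)$ at $u(s)$, and the other stub of $h(s)$.

For types 2 and 3, replace $h(s)$ by two spiders with two legs each. One joins $s$ to the stub of $h(s)$ at $u(s)$. The other joins $s^+$ to the other stub of $h(s)$. In addition, for each vertex $x(s)$ with $s\in S$, take the edge of $F$ that uses its lowest-numbered $F$-stub. Replace each such edge, once, by a spider with two legs, as a separate gadget.

These additional gadgets ensure condition 3. The edge at $s$ and the path to $u(s)$ give condition 2, and condition 1 is immediate. The ends of each replaced edge remain connected, so components of $F$ can only grow or merge. This gives condition 4. By Lemma 2, $F'=F_K(H')$.

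*The forward count.* The rewiring uses $\sigma\le Cj$ spare vertices, and $|H'|-|H|=\sigma-\chi j\ge0$. For small $\delta$, the spare vertices can be chosen in at least $(\gamma n/2)^\sigma$ ways. Summing over these choices and over $S$, (1) gives

$$\sum\Pr(H')\ge\Bigl(\frac{\varepsilon_1L}j\Bigr)^jC^{-j}n^{\chi j}\Pr(H).\tag{6}$$

*The backward count.* Fix $H'$, which determines $F'$. Let $U'$ consist of $U$ and the spare vertices on the paths that replace edges of $F[U]$. Then $F'[U']$ is a subdivision of $F[U]$.

The $F'$-stubs that leave $U'$ are at most two old ones and exactly $2j$ new ones. The new ones are stubs $3$ and $4$ of the centres for type 1, and the stubs $s,s^+$ otherwise. They all lie at vertices of $F'$-degree at least four. Furthermore,

$$\sum_{v\in U'}(\deg_{F'}(v)-2)\le2\operatorname{rk}(U)+2j\le4j.$$

So the vertices of $U'$ with $F'$-degree at least four carry at most $8j$ stubs of $F'$.

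We recover $U'$ by a search in $F'$ that does not follow the leaving stubs. There are at most $n$ choices of a root in $U$. There are at most $(CL)^2$ choices for the positions of the old leaving stubs in the search order. For each $F'$-stub met at a vertex of $F'$-degree at least four, we record whether it is a new leaving stub and, if so, whether it is in $S$. This gives at most $3^{8j}$ choices.

Tracing the legs now identifies the gadgets of the ports, the edges they replace, the set $S$ and the vertices $u(s)$. For types 2 and 3 we then know the original $F$-stubs at each $x(s)$, and hence the additional gadgets.

It remains to find the old partners of $s$ and, for type 3, of $s^+$. The path to $u(s)$ survives in $H'$, because every deleted edge is in $F$ or meets $U$. So there are at most $\Lambda$ choices for the partner of $s$. There are at most $M$ for that of $s^+$.

Thus $H'$ arises at most $nL^2C^jn^{\chi j}$ times. Sum (6) over all pairs $(H,U)$ under consideration and use $\sum_{H'}\Pr(H')=1$. The expected number of these segments is at most

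$$nL^2\Bigl(\frac{Cj}{\varepsilon_1L}\Bigr)^j,$$

where $C$ does not depend on $\theta$. We have $j\le2\theta L$ for large $L$. Choosing $\theta$ small makes the bound at most $nL^2e^{-\theta L}$. Finally, take $\delta\le\delta_\theta$. ∎

### 4.5 Uniqueness of the Large Component

Fix $\delta$ so that Lemmas 5 and 6 hold, as well as Lemma 4 with $\theta=\varepsilon_0$.

An *$r$-link* is a stub $s$ at a covered vertex $x\notin W$ whose edge is followed by an $r$-path to a vertex $u\notin W$. We require that $u$ is the only covered vertex of that path, and that $x$ and $u$ lie in different components of $F$. A clean port of a component of $F$ is an $R$-link.

To *open* a link, choose edges $f,h\in F$ at $x$ and $u$, respectively. Delete $f$, $h$ and the edge at $s$. Add one gadget of range $r$, consisting of two spiders with two legs each. The first joins the stub of $f$ at $x$ to the stub of $h$ at $u$. The second joins the other two stubs.

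An even set has no bridges, so the two components merge, and the rewiring is admissible. The vertex set of the old component of $x$ becomes a segment of $F'=F_K(H')$ with exactly two leaving edges.

If $\sigma$ spare vertices are used, then $|H'|-|H|=\sigma-1$. For typical $H$, summing (1) over the choices of spare vertices gives

$$\sum\Pr(H')\ge(\gamma/2)^{\sigma}\,n\Pr(H),\tag{7}$$

where $\sigma$ depends only on $r$. Conversely, suppose we know $H'$ and the two leaving edges. There are $O(1)$ choices for the stubs of $f$ and for $x$. Tracing the spiders gives $h$ and $u$. There are then $d(x)$ choices for $s$ and at most $\Lambda_r$ for its old partner.

For fixed $r$ and $K$, an opening worsens each quantity in Definition 4.1 by at most a constant. Indeed, it changes boundedly many edges, all covered vertices stay covered, and every new small cycle meets the gadget. So whp $H$ and all layouts obtained from it by opening one $r$-link are typical. We call such an $H$ *stable* for $r$.

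**Lemma 7.** *The probability that $F$ has a component of volume in $(K,\delta n]$ is at most $Ce^{-cK}+o(1)$.*

*Proof.* First consider components of volume $L$ that have a clean port, in layouts that are stable for $R$. Open one such port. By (7), the backward count above and Lemma 6, the expected number of these components is at most

$$\frac{CL}n\,\mathbb E^*[N_L]\le CLe^{-cL}.$$

Lemmas 4 and 5 give the bound $Ce^{-cL}$ for components that have $\operatorname{rk}(U)\ge\varepsilon_0L$ or are poor. Summing these bounds over $L>K$ gives $Ce^{-cK}$, after adjusting the constants.

Any remaining component $U$ has more than $\varepsilon_0L$ ports, none of them clean. Then $L\le2\Lambda\operatorname{vol}(W)/\varepsilon_0$, which is bounded in probability by (F4). Moreover, $U$ meets a small cycle, or is joined to one by an edge and an $R$-path.

The graph $F[U]$ is connected and even, and it is not a small cycle, since $L>K$. So the union of these pieces is connected and has more edges than vertices. Its volume is at most $L+K+R(R+1)$. By (F4), this has probability $o(1)$. ∎

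**Lemma 8.** *Whp $F$ has at most one component of volume greater than $\delta n$.*

*Proof.* *There are few two-edge cuts.* Call two edges of $F$ equivalent if they are equal or their removal disconnects their component. Since $F$ has no bridges, this is an equivalence relation. Removing a class of $k\ge2$ edges splits its component into $k$ connected pieces, which the class joins in a cyclic order.

For $1\le i<k$, each of the $k$ unions of $i$ consecutive pieces is a segment. Their average volume is at most $iM/k$. Put $\delta'=\min\{\delta n/(2M),1/2\}$. For each $i\le\delta'k$, at least $k/2$ of these segments have volume at most $\delta n$. A segment determines the class through its leaving edges, so

$$\sum_{\text{classes}}\frac k2(\delta'k-1)\le\sum_{L\le\delta n}N_L.$$

By Lemma 6 and $\sum k\le M$, the number of two-edge cuts of $F$ has $\mathbb E^*$-expectation $O(n)$.

*There are few links.* Fix $r$. Opening an $r$-link with $d(x)\le r$ produces a two-edge cut, from which the opening can be reversed in $O_r(1)$ ways. By (7), the expected number of such links in stable layouts is $O_r(1)$. In particular, whp there are at most $\sqrt n$ of them.

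*The giant component is hard to split.* This step is analogous to a lemma of Luczak and McDiarmid [LM01] for $G(n,p)$. By (F3), there is $\delta_1>0$ such that sets of volume greater than $\delta n$ have at least $\delta_1n$ vertices.

Suppose that deleting at most $\varepsilon'n$ edges from a typical $H$ gives a layout $H^\circ$ with two components of that size. By (F2), all such $H^\circ$ together have probability at most $e^{-cn}$, where $c$ does not depend on $\varepsilon'$. For small $\varepsilon'$ we also have $\lambda(H^\circ)\ge p_1\rho n/2$. By (1), the layouts $H$ in question have probability at most

$$e^{-cn}\sum_{t\le\varepsilon'n}\frac{M^{2t}}{t!\,(p_1\rho n/2)^t}\le e^{-cn}(C/\varepsilon')^{\varepsilon'n}.$$

Fix $\varepsilon'>0$ so small that this tends to zero.

*Two large components would split it.* Take $r$ from Lemma 3 for $\varepsilon'/2$. Colour each covered vertex by its component of $F$. For each uncovered $r$-near vertex, choose an $r$-path that stops at its first covered vertex, and give it the colour of that vertex.

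Within the components of $G$ with more than $r$ vertices, delete each edge of $H$ outside $F$ that

1. has an end which is not $r$-near, or
2. joins two $r$-near vertices of different colours.

All remaining edges there join vertices of equal colour. Thus two components of $F$ with volume greater than $\delta n$ now lie in different components of the layout.

Whp at most $\varepsilon'n/2$ edges are of the first kind. An edge of the second kind, together with the paths chosen for its ends, contains a path between two components of $F$. This path has at most $2r+1$ edges, degrees at most $r$, and uncovered inner vertices. Either it has an end in $W$, or its first stub is a $2r$-link at a vertex of degree at most $r$.

Each vertex of $W$ and each such link accounts for at most $\Lambda_r$ edges of the second kind. So whp there are $o(n)$ of these edges, and at most $\varepsilon'n$ edges are deleted in total. The previous step completes the proof. ∎

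Lemmas 7 and 8 give the structure theorem.

**Theorem 9.** *Under (A) and (B) there are $C,c>0$ such that, for every fixed $K$,*

$$\limsup_{n\to\infty}\Pr(F_K\text{ has more than one large component})\le Ce^{-cK}.$$

By (F4), whp the small components of $F_K$ are isolated vertices and cycles, and the number of these cycles is bounded in probability.

### 4.6 The Resulting Algorithm

The algorithm tries $K=0,1,\dots,\lfloor\log_2n\rfloor$. As soon as all conditions of Lemma 1 hold, it returns optimum tours. If this never happens, it reports failure.

**The supercritical case.** Assume (A) and (B). For every fixed $K$, whp $\operatorname{vol}(W_K)\le\log_2n$. By Theorem 9, the failure probability is at most $Ce^{-cK}+o(1)$. Since $K$ is arbitrary, it tends to zero. This covers random PLGs with $2<\beta<\beta_0$.

Now restrict all costs to the giant component, and let $\mathrm{OPT}$ be its optimum tour length. If $F_K$ has at most one large component, then (2) gives

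$$\operatorname{cost}_0(F_0)-2\le\mathrm{OPT}\le\operatorname{cost}_K(F_K)\le\operatorname{cost}_K(F_0)\le\operatorname{cost}_0(F_0)+|W_K|.$$

By Theorem 9 and (F4), $\mathrm{OPT}-\operatorname{cost}_0(F_0)$ is bounded in probability.

For fixed $a>1$, the degrees of $G(n,a/n)$ satisfy (A) and (B) in probability, with a Poisson limit, and whp $\sum_vd(v)^2=O(n)$. Given its degrees, this graph is distributed as the configuration model conditioned on being simple. When $M=\Theta(n)$ and $\sum_vd(v)^2=O(n)$, the probability of being simple is bounded away from zero [Jan09]. So the failure probability again tends to zero.

**The case $\beta\ge\beta_0$.** We show that whp no component has more edges than vertices. The algorithm then succeeds with $K=0$.

Put $\nu=\sum_vd(v)(d(v)-1)/M$ and $m_k=\sum_vd(v)^k/M$. We have

$$M(\nu-1)\le1+e^\alpha\sum_{i\le\Delta}i(i-2)i^{-\beta}.$$

For $\beta>\beta_0$ the infinite series is negative. For $\beta=\beta_0$ it vanishes, and its tail beyond $\Delta$ has order $\Delta^{3-\beta_0}$. In both cases, for large $n$,

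$$1-\nu\ge n^{-0.14},\qquad m_3=O(\Delta^{4-\beta_0})\le n^{0.16},\qquad m_4=O(\Delta^{5-\beta_0})\le n^{0.44}.$$

Any $k=O(n^{0.2})$ prescribed disjoint pairs occur with probability $(1+o(1))M^{-k}$. The expected number of paths of length $k=\lceil n^{0.2}\rceil$ is therefore $O(M\nu^{k-1})=o(1)$.

A component with more edges than vertices contains a subdivision of a connected multigraph that has either two vertices of degree three or one vertex of degree four. In the absence of long paths, this subdivision has $O(n^{0.2})$ edges. Summing over the lengths of its subdivided edges, the expected number of such subgraphs is

$$O\Bigl(\frac{m_3^2}{M(1-\nu)^3}+\frac{m_4}{M(1-\nu)^2}\Bigr)=o(1).$$

This completes the proof of our main result.

**Theorem 10.** *There is a deterministic polynomial-time algorithm that, given a multigraph, either reports failure or returns an optimum Graphic TSP tour of every connected component. Its failure probability tends to zero on*

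1. *the random power law graph $P(\alpha,\beta)$, for every fixed $\beta>2$;*
2. *every configuration model satisfying (A) and (B);*
3. *$G(n,a/n)$, for every fixed $a>1$.*

*Under (A) and (B), the optimum tour length of the giant component differs from the minimum of $\operatorname{cost}_0$ over its even sets by a quantity that is bounded in probability.*

## 5 (1,2)-TSP on Random Power Law Graphs

In this section we assume only (A). A *$2$-matching* is a set of non-loop edges with all degrees at most two. Since $G$ has a leaf, it has no Hamilton cycle. The optimum $(1,2)$-tour therefore costs $2n$ minus the maximum size of a cycle-free $2$-matching. It is obtained by concatenating the paths of such a $2$-matching.

Call an edge *pendant* if it meets a leaf. Among the $2$-matchings without a small cycle, let $P_K$ have the most edges and, subject to that, the most pendant edges. Remaining ties are broken as in Section 4.1.

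If $K$ and $\operatorname{vol}(W_K)$ are at most $\log_2n$, we can compute $P_K$ in polynomial time. We try all choices of its edges incident with $W_K$ that contain no small cycle, and complete each by a weighted $2$-matching computation. If $P_K$ has no cycle, it gives an optimum tour. The algorithm tries all such $K$ and otherwise reports failure. We now fix $K$ and bound the probability that $P_K$ contains a cycle.

We start with the leaf rule of Karp and Sipser [KS81]. If $P_K$ omits a pendant edge at a non-leaf vertex $v$, then it contains two other pendant edges at $v$. Otherwise we could add the omitted edge, or exchange it for a non-pendant edge at $v$. In particular, no vertex on a cycle of $P_K$ is adjacent to a leaf.

**Long cycles.** Let $Z$ be a cycle of $P_K$ with at least $k$ vertices. It is not small. If all its edges lay on small cycles, then two distinct small cycles would intersect, which whp does not happen by (F4). So assume that some edge $xx'$ of $Z$ lies on no small cycle.

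Take an edge $uu'$ that joins two leaves. Switch the pairs $xx',uu'$ to $xu,x'u'$, and call the new pairing $G'$. In $G'$, each of $x$ and $x'$ has exactly one pendant edge. By the leaf rule, $P_K(G')$ contains both of them.

The switch is a bijection from the feasible $2$-matchings of $G$ that contain $xx',uu'$ to those of $G'$ that contain $xu,x'u'$. Here we use that $xx'$ lies on no small cycle. The bijection preserves our order of preference, and $P_K(G)$ contains $xx'$ and $uu'$. Hence

$$P_K(G')=P_K(G)-xx'-uu'+xu+x'u'.$$

Thus $Z$ becomes a path component of $P_K(G')$ with at least $k$ vertices. The pairing $G'$ and this path determine the switch, and $G'$ has at most $n/k$ such paths.

By (F1), whp there are at least $p_1\rho n/2$ choices of the ordered pair $(u,u')$. All pairings are equally likely. So, on this event, the expected number of the cycles considered is at most $2/(p_1\rho k)$.

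**Short cycles.** Consider a potential cycle with $i<k$ vertices and volume $L>K$. Its pairs occur with probability at most $(2/M)^i$. Exposing the partners of its other stubs takes at least $(L-2i)/2$ steps. As long as no leaf has been met, each step meets one with probability at least $\rho/2$.

Put $\tau=(1-\rho/2)^{1/4}$. The probability of meeting no leaf is at most $\tau^{2L-4i}\le\tau^K\tau^{L-4i}$. So the expected number of such cycles without an adjacent leaf is at most

$$\tau^K\sum_{i<k}\Bigl(\sum_v\frac{2d(v)^2\tau^{d(v)-4}}M\Bigr)^i\le C^k\tau^K.$$

Altogether, $P_K$ has a cycle with probability at most $C/k+C^k\tau^K+o(1)$. Taking first $k$ and then $K$ large proves the following.

**Theorem 11.** *There is a deterministic polynomial-time algorithm that, given a multigraph with a leaf, either reports failure or returns an optimum $(1,2)$-TSP tour. Its failure probability tends to zero on every configuration model satisfying (A). In particular, it tends to zero on $P(\alpha,\beta)$ for every fixed $\beta>2$.*

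## 6 Further Research

We have not obtained exact algorithms for $1<\beta\le2$, where $M/n\to\infty$. Approximation is easy in that range. For fixed $D$, the expected number of edges between vertices of degree at most $D$ is $O(n^2/M)=o(n)$. The fraction of vertices of larger degree tends to zero as $D$ grows. So whp every tour has only $o(n)$ steps of length one. Every $(1,2)$-tour, and the doubled spanning tree of every component, is then within $o(n)$ of the optimum. Our exact argument does not extend, because it needs linearly many spare vertices.

Two further questions remain. One is whether the failure cases can be handled in polynomial expected time. The other concerns Graphic TSP for degree distributions supported on $\{1,2,3\}$, where spiders with four legs are unavailable.
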